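\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\fd}{\rightarrow}
\newcommand{\dom}{\succeq}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\val}{\mathrm{val}}

\title{Functional and Inclusion Dependencies Revisited:\\
Entropic Approximate Implication Is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional dependencies (FDs) and inclusion dependencies (INDs) express the
keys and foreign keys of a database. Their joint implication problem is
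undecidable. Kenig and Suciu proposed to measure the error of a constraint by
entropy, and to ask when an implication \emph{relaxes} to a linear inequality
between errors. We solve this problem for FDs and INDs of arbitrary arity. In
our setting every FD is approximate, and an IND is either \emph{balanced} (it
equates two marginal distributions) or ordinary, in which case the factor of
the inequality may depend on a bound on its skew. First, we show that six
inference rules derive exactly the implications that relax. Every other
implication fails on instances where the antecedents have bounded error and the
error of the consequent is logarithmic in the number of rows. Second, we show
that the problem is EXPTIME-complete, and that the worst-case factor is doubly
exponential. Finally, we characterize the decompositions, cyclic or not, that
lose little entropy under approximate FDs. This property is PSPACE-complete,
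and the standard algorithm for Boyce--Codd normal form does not guarantee it.
\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
\toprule
Implication & Exact & Approximate\\
\midrule
FDs + INDs $\Rightarrow$ FD & undecidable \cite{CV85,Mit83}
 & EXPTIME-complete (Thm.~\ref{thm:exp})\\
FDs + balanced INDs $\Rightarrow$ FD & undecidable (Prop.~\ref{prop:und})
 & EXPTIME-complete (Thm.~\ref{thm:exp})\\
FDs $\Rightarrow$ lossless join & PTIME \cite{ABU79}
 & PSPACE-complete (Thm.~\ref{thm:pspace})\\
\bottomrule
\end{tabular}
\caption{Exact implication over finite instances, and approximate implication
with errors measured by entropy. For ordinary INDs the factor may depend on
the skew (Definition~\ref{def:relax}).}
\label{tab:results}
\end{table}

A relational schema is held together by two kinds of constraints. Functional
dependencies describe a single table, and inclusion dependencies link one
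table to another. Each class has a complete axiomatization (see \cite{CFP84}).
Together they can express the word problem, and their implication problem is
undecidable \cite{CV85,Mit83}. The classical remedy is to restrict the syntax,
for instance to unary INDs \cite{CKV90}.

Dependencies that are mined from data seldom hold exactly. A user of such
dependencies needs to know which conclusions survive small errors in the
premises. We show that, when errors are measured by entropy, this question is
decidable with no restriction on the arity or the cycles of the INDs.

\paragraph{The Relaxation Problem.}
Following Lee \cite{Lee87}, the error of an FD $X\fd Y$ is the conditional
entropy $h(Y|X)$. Kenig and Suciu \cite{KS22} say that an implication
$\Sigma\Rightarrow\tau$ relaxes if $h(\tau)\le\lambda\cdot h(\Sigma)$ for some
$\lambda$ that does not depend on the data. They proved that every implication
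from FDs and multivalued dependencies (MVDs) to a conditional independence
(CI) relaxes, and that it can be checked on 2-tuple relations. Kenig
\cite{Ken23} improved the factor and treated graphical models. In these
positive results, exact and approximate implication coincide. They differ for
general CIs \cite{KS22}, and there the existence of a finite factor was
recently shown to be undecidable \cite{Univ26}.

For FDs and INDs the two notions also differ, and the approximate one is the
simpler. The undecidability proofs use an FD to conclude that two values are
\emph{equal}. One bit of error blocks this step, although it preserves the
fact that one value carries little \emph{information} given another. We
determine what can be inferred from facts of the second kind.

\paragraph{Results.}
Table~\ref{tab:results} gives an overview. We allow ordinary INDs together
with balanced INDs, which require two lists of attributes to take the same
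values with the same frequencies. For an ordinary IND, the factor $\lambda$
may depend on a bound on the ratio of these frequencies, which we call the
skew.

Our main result, in Section~\ref{sec:main}, is a sound and complete system of
six rules for the implications that relax. Its statements compare the
entropies of two sets of attributes, possibly from different tables; FDs are a
special case. The theorem is a dichotomy. A derivable implication satisfies a
linear inequality. Any other implication has instances with $O(N)$ distinct
rows on which the INDs hold exactly, the FDs have error $O(1)$, and the
consequent has error $\Omega(\log N)$. These instances are mixtures of 2-tuple
relations. Thus the 2-tuple property of \cite{KS22} has a counterpart for
approximate implication in a class where exact implication has no computable
bound on the size of counterexamples. The theorem also settles CI consequents.

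In Section~\ref{sec:complexity} we show that the problem is EXPTIME-complete,
even if the exact implication is known to hold. For one relation with $n$
attributes and a fixed skew, the worst-case factor is $2^{2^{\Theta(n)}}$.

In Section~\ref{sec:join} we apply the main theorem to schema design. The
entropy lost by an acyclic decomposition was studied in \cite{KMPSS20,KW23}.
Normalization also produces cyclic decompositions. We characterize all
decompositions whose loss is bounded by a multiple of the error of a given set
of FDs, and show that recognizing them is PSPACE-complete.

\paragraph{Two Consequences.}
The first consequence concerns normal forms. A lossless decomposition in which
each given FD lies inside one table relaxes with factor $1$. In contrast, the
standard algorithm for Boyce--Codd normal form can turn two bits of error into
an unbounded loss, already on four attributes (Example~\ref{ex:bcnf}).

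The second consequence involves neither probabilities nor skew. An FD follows
approximately from FDs and ordinary INDs if and only if the implication
survives when, in every FD, ``at most one value'' is replaced by ``boundedly
many values'' (Corollary~\ref{cor:degree}).

\paragraph{Earlier Work.}
Our calculus reverses FDs that lie on a cycle of entropy comparisons. This
idea comes from the cycle rules of Cosmadakis, Kanellakis and Vardi
\cite{CKV90} for unary INDs. Balanced INDs are known in team semantics as
probabilistic inclusion or marginal identity atoms \cite{DHKMV}. The closest
result to ours is Hirvonen's axiomatization of exact implication for FDs with
\emph{unary} marginal identities \cite{Hir24}, which also uses cycle rules.
Weakening FDs to obtain decidability has a precedent in the finiteness
constraints of deductive databases \cite{Kif98}, and
Corollary~\ref{cor:degree} is a finite, quantitative relative of that work.
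Weighted sums of 2-tuple entropies appear in \cite{KS22} and, as colorings, in
\cite{GLVV12}. Approximate implication of FDs has also been studied with
errors measured by deleted rows; see \cite{FHHH26}. Our results do not concern
that measure.

\section{Notation and Preliminaries}

We write $[k]=\{1,\dots,k\}$, and $XY$ for $X\cup Y$. Logarithms are in base
$2$.

\subsection{Functional and Inclusion Dependencies}

A schema has $r$ relation symbols $R$, with pairwise disjoint sets of
attributes $\Omega_R$, each of size at most $n$. An \emph{attribute set} is a
subset of some $\Omega_R$; the empty set belongs to every relation. There are
$M\le r2^n$ attribute sets. An \emph{instance} assigns to each $R$ a finitely
supported probability distribution on rows over $\Omega_R$. A nonempty table,
with or without duplicates, is identified with its empirical distribution.

An FD $X\fd Y$, where $X,Y\subseteq\Omega_R$, holds if rows of $R$ that agree
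on $X$ agree on $Y$. A \emph{list} $\bX=(X_1,\dots,X_k)$ is a sequence of
attributes of one relation, possibly with repetitions. For $I\subseteq[k]$ we
let $X_I=\{X_i: i\in I\}$, and we denote by $p_\bX$ the distribution of the
values of $\bX$. Let $\bX,\bY$ be lists of equal length, from the same
relation or from different ones.
\begin{itemize}
\item The \emph{ordinary IND} $\bX\subseteq\bY$ holds if the support of
$p_\bX$ is contained in that of $p_\bY$. Its \emph{skew} is the least $\kappa$
such that $p_\bX\le\kappa\, p_\bY$ pointwise.
\item The \emph{balanced IND} $\bX\approx\bY$ holds if $p_\bX=p_\bY$, that is,
if $\bX\subseteq\bY$ holds with skew $1$.
\end{itemize}
For a foreign key, the skew is the largest number of references to a key value
divided by the average number.

\subsection{Background on Information Theory}

For an attribute set $X$, let $h(X)$ be the entropy of its values. We put
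$h(Y|X)=h(XY)-h(X)$ and $I_h(A;B|C)=h(A|C)-h(A|BC)$, and we abbreviate
$\sum_R h(\Omega_R)$ by $h(\Omega)$. We use the nonnegativity of these
quantities, and one further fact. If $p,q$ are distributions of a pair
$(X,Y)$, then
\begin{equation}\label{eq:concave}
q\le\kappa p\quad\text{implies}\quad H_q(Y|X)\le\kappa H_p(Y|X).
\end{equation}
Indeed, $p$ is a mixture in which $q$ has weight $1/\kappa$, and conditional
entropy is concave and nonnegative.

\paragraph{Step Functions.}
Two equally likely rows that agree exactly on $U$ have the entropy function
$h_U$, where $h_U(X)=0$ if $X\subseteq U$ and $h_U(X)=1$ otherwise
\cite{KS22}. We also allow $U=\Omega_R$, which gives the zero function. The
value $I_{h_U}(A;B|C)$ is $1$ if $C\subseteq U$ and $A,B\not\subseteq U$, and
is $0$ in all other cases.

\subsection{Exact Implication}

We say that $\Sigma$ implies $\tau$ \emph{exactly} if every instance that
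satisfies $\Sigma$ satisfies $\tau$. For FDs and ordinary INDs this is the
classical finite implication. For completeness, we adapt the reduction from
the word problem \cite{CV85,Mit83} to balanced INDs.

\begin{prop}\label{prop:und}
Exact implication of an FD by FDs and balanced INDs is undecidable.
\end{prop}
\begin{proof}
It is undecidable whether a finite set of group equations implies another
equation in all finite groups \cite{Slo81}. After adding generators for the
identity, for inverses and for prefixes of words, the premises have the form
$g_ig_j=g_l$ and the conclusion is $g_1=g_2$. Take one relation with
attributes $A,E,Q_1,Q_2$, and $A_i$ for each generator. Let $\Sigma$ contain
$A\fd A_i$ and $(A)\approx(A_i)$ for each $i$, the IND
$(A_i,A_l)\approx(A,A_j)$ for each premise, and
\[
A_1E\fd Q_1,\qquad (A_1,E,Q_1)\approx(A_2,E,Q_2).
\]
Let $\tau$ be $Q_1\fd Q_2$. In a model of $\Sigma$ we have $A_i=\pi_i(A)$,
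where $\pi_i$ maps the finite support of $A$ onto itself. The $\pi_i$ are
therefore permutations, and, composed from left to right, they satisfy the
premises. If the conclusion follows in finite groups, then $A_1=A_2$ in every
row. The last two constraints give $Q_1=Q_2$, so $\tau$ holds.

Otherwise, let the premises hold in a finite group $G$ with $g_1\ne g_2$.
Choose $A\in G$ and $E:G\to\{0,1\}$ uniformly and independently, and set
$A_i=Ag_i$ and $Q_i=E(A_i)$. Then $\Sigma$ holds, and $Q_1,Q_2$ are
independent fair bits.
\end{proof}

\section{Definition of the Relaxation Problem}

Let $\Sigma$ be a finite set of FDs, ordinary INDs and balanced INDs, and fix
$\kappa\ge1$. The error of an FD is $h_\kappa(X\fd Y)=h(Y|X)$.

The error of an IND is the cost of correcting its left side. Let $\bZ$ be a
random tuple, jointly distributed with the value of $\bX$. The \emph{patch}
$\Delta$ is a blank symbol when the two are equal, and is the pair of their
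values otherwise. Define
\[
h_\kappa(\bX\subseteq\bY)=
\min\{\Pr(\bX\ne\bZ)+H(\Delta) : p_\bZ\le\kappa\, p_\bY\}.
\]
The error of $\bX\approx\bY$ is $h_1(\bX\subseteq\bY)$, whatever the value of
$\kappa$. An error vanishes if and only if the constraint holds, with skew at
most $\kappa$ in the case of an ordinary IND. Given $\Delta$, each of $X_I$
and $Z_I$ determines the other. Hence the optimal $\bZ$ for an IND $\sigma$
satisfies
\begin{equation}\label{eq:patch}
|h(X_I)-H(Z_I)|\le h_\kappa(\sigma)\qquad\text{for all } I.
\end{equation}
We put $h_\kappa(\Sigma)=\sum_{\sigma\in\Sigma}h_\kappa(\sigma)$, and omit
$\kappa$ when $\Sigma$ has no ordinary INDs.

A \emph{comparison} is a formula $X\dom Y$, where $X$ and $Y$ are any two
attribute sets. Its error is $h(X\dom Y)=\max\{0,h(Y)-h(X)\}$. The FD $X\fd Y$
is identified with $X\dom XY$, which has the same error. The error of a CI
$(A;B|C)$ is $I_h(A;B|C)$.

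\begin{defi}\label{def:relax}
Let $\tau$ be a comparison or a CI. The implication $\Sigma\Rightarrow\tau$
\emph{relaxes}, or holds \emph{approximately}, if for every $\kappa\ge1$ there
is a $\lambda$ such that all instances satisfy
\[
h(\tau)\le\lambda\cdot h_\kappa(\Sigma).
\]
It \emph{relaxes in the limit} if for every $\kappa\ge1$ and $\varepsilon>0$
there is a $\lambda$ such that all instances satisfy
$h(\tau)\le\lambda\cdot h_\kappa(\Sigma)+\varepsilon\cdot h(\Omega)$.
\end{defi}

An implication that relaxes holds exactly, because an IND that holds in an
instance has finite skew. The dependence on $\kappa$ is needed: a table may
refer only to the few rows of another table that violate an FD. All our
counterexamples satisfy the INDs exactly. The results are therefore unchanged
if one prefers to keep the INDs exact and to relax only the FDs.

\begin{exa}
The constraints $AB\fd C$ and $(A,B)\approx(A,C)$ imply $AC\fd B$ with factor
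$1$, because $h(B|AC)=h(C|AB)+h(AB)-h(AC)$.
\end{exa}

\begin{exa}
The constraints $A\fd B$ and $(A,B)\approx(A,C)$ force $B=C$, so they imply
$B\fd C$ exactly. This implication does not relax. In the table of all rows
$(A,B,C)=(\{x,y\},x,y)$ with distinct $x,y\in[N]$, the IND holds and
$h(B|A)=1$, while $h(C|B)=\log(N-1)$.
\end{exa}

\section{Relaxation for FDs and INDs: A Complete Calculus}\label{sec:main}

We write $\Sigma\vdash X\dom Y$ if the comparison follows from these rules.
\begin{enumerate}
\item[(R1)] \emph{Reflexivity.} If $Y\subseteq X$, then $X\dom Y$.
\item[(R2)] \emph{Transitivity.} If $X\dom Y$ and $Y\dom Z$, then $X\dom Z$.
\item[(R3)] \emph{Augmentation.} If $X\dom XY$, then $XZ\dom XYZ$, for $X,Y,Z$
in one relation.
\item[(R4)] \emph{Dependence.} If $X\fd Y$ is in $\Sigma$, then $X\dom XY$.
\item[(R5)] \emph{Balance.} If $\bX\approx\bY$ is in $\Sigma$, then
$X_I\dom Y_I$ and $Y_I\dom X_I$ for all $I$.
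\item[(R6)] \emph{Pullback.} If $\bX\subseteq\bY$ is in $\Sigma$,
$I\subseteq J$ and $Y_I\dom Y_J$, then $X_I\dom X_J$.
\end{enumerate}

The models that match these rules are random 2-tuple relations.

\begin{defi}
A \emph{pattern system} $\mu$ assigns to each $R$ a probability distribution
$\mu_R$ on the subsets $U\subseteq\Omega_R$, called \emph{patterns}. The
\emph{trace} of $U$ on a list $\bX$ is $\{i: X_i\in U\}$. The system satisfies
\begin{itemize}
\item $X\fd Y$, if every pattern of positive probability that contains $X$
contains $Y$;
\item $\bX\subseteq\bY$, if every trace that has positive probability on $\bX$
has positive probability on $\bY$;
\item $\bX\approx\bY$, if the traces on $\bX$ and on $\bY$ have the same
distribution.
\end{itemize}
A \emph{pattern model} of $\Sigma$ satisfies all its members. For
$X\subseteq\Omega_R$ we put
$h_\mu(X)=\sum_U\mu_R(U)h_U(X)=\mu_R\{U: X\not\subseteq U\}$.
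\end{defi}

\begin{thm}\label{thm:main}
Let $\Sigma$ be a finite set of FDs, ordinary INDs and balanced INDs, and let
$\tau$ be a comparison $X_0\dom Y_0$. The following are equivalent.
\begin{enumerate}
\item $\Sigma\vdash\tau$.
\item $\Sigma\Rightarrow\tau$ relaxes.
\item $\Sigma\Rightarrow\tau$ relaxes in the limit.
\item Every pattern model $\mu$ of $\Sigma$ has $h_\mu(X_0)\ge h_\mu(Y_0)$.
\end{enumerate}
If they hold, one can take $\lambda=(\kappa+2)^{M^2}$. If they fail, there are
$\kappa$ and $c>0$ such that, for every $N$, some instance with at most $2^nN$
distinct rows per relation satisfies all INDs of $\Sigma$ with skew at most
$\kappa$, has error at most $n$ on each FD of $\Sigma$, and has
$h(\tau)\ge c\log N-n$. In this case there is also a sequence of instances
with $h_\kappa(\Sigma)\to0$ and $h(\tau)\to\infty$.
\end{thm}

We state two corollaries first; their proofs are in Section~\ref{sec:cors}.

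\begin{cor}\label{cor:ci}
For $\Sigma$ as above, $\Sigma\Rightarrow(A;B|C)$ relaxes if and only if
$\Sigma\vdash C\fd A$ or $\Sigma\vdash C\fd B$.
\end{cor}

The \emph{degree} of $X\fd Y$ in an instance is the largest number of
$Y$-values that occur with one $X$-value. It depends only on the set of rows.

\begin{cor}\label{cor:degree}
Let $\Sigma$ consist of ordinary INDs and of FDs with one attribute on the
right, and let $\tau$ be an FD. The following are equivalent.
\begin{enumerate}
\item $\Sigma\Rightarrow\tau$ relaxes.
\item $\tau$ follows from $\Sigma$ by Armstrong's axioms and (R6).
\item For some $\lambda$, whenever the INDs of $\Sigma$ hold and its FDs have
degree at most $d\ge 1$, the degree of $\tau$ is at most $d^\lambda$.
\item The degree of $\tau$ is bounded on the instances where the INDs of
$\Sigma$ hold and its FDs have degree at most $2$.
\end{enumerate}
\end{cor}

\subsection{From Derivations to Inequalities}

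\begin{lem}\label{lem:sound}
If $\Sigma\vdash X\dom Y$, then
$h(Y)-h(X)\le(\kappa+2)^{M^2}h_\kappa(\Sigma)$ in every instance.
\end{lem}
\begin{proof}
Say that $X\dom Y$ has factor $\lambda$ if
$h(Y)-h(X)\le\lambda h_\kappa(\Sigma)$ always holds. The conclusions of (R1),
(R4) and (R5) have factor $1$; for (R5) this is \eqref{eq:patch}. Suppose that
the premises of another rule have factor $\lambda\ge1$. The conclusion of (R2)
has factor $2\lambda$. That of (R3) has factor $\lambda$, since
$h(Y|XZ)\le h(Y|X)$. For (R6), let $\sigma$ be the IND and let $\bZ$ be its
optimal correction. By \eqref{eq:patch} and \eqref{eq:concave},
\[
h(X_J|X_I)\le H(Z_J|Z_I)+2h_\kappa(\sigma)
\le\kappa\, h(Y_J|Y_I)+2h_\kappa(\sigma)
\le(\kappa\lambda+2)\,h_\kappa(\Sigma).
\]
Each step thus multiplies the largest factor by at most $\kappa+2$. A
derivation without repeated lines has at most $M^2$ steps.
\end{proof}

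\subsection{From Patterns to Instances}

Given a pattern system $\mu$ and $N\ge1$, define an instance $D_{\mu,N}$ as
follows. To draw a row of $R$, draw $U$ from $\mu_R$ and, independently, a
uniform $s\in[N]$. The row has the value $0$ on $U$ and the value $s$ on
$\Omega_R\setminus U$. Together with the all-zero row, it forms a 2-tuple
relation with agreement set $U$.

\begin{lem}\label{lem:real}
In $D_{\mu,N}$, every attribute set $X$ has entropy
\begin{equation}\label{eq:real}
h(X)=h_\mu(X)\log N+H(U\cap X),\qquad\text{where } 0\le H(U\cap X)\le n.
\end{equation}
Every IND satisfied by $\mu$ holds in $D_{\mu,N}$, with a skew that does not
depend on $N$. Every FD $X\fd Y$ satisfied by $\mu$ has error at most $H(U)$
and degree at most $2^{|Y|}$.
\end{lem}
\begin{proof}
The values on $X$ determine $U\cap X$. Given $U\cap X$, they are constant if
$X\subseteq U$, and uniform over $N$ possibilities otherwise. This proves
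\eqref{eq:real}.

The value of a list is a function of its trace and of $s$, and this function
is the same for all lists of a given length. Hence $p_\bX(x)/p_\bY(x)$ is the
ratio of the probabilities of the trace $\{i:x_i=0\}$ on the two lists. This
proves the claim on INDs, both ordinary and balanced.

If $\mu$ satisfies $X\fd Y$, then $h_\mu(XY)=h_\mu(X)$, and \eqref{eq:real}
gives $h(Y|X)\le H(U)$. A row that is zero on $X$ is zero on $Y$. In any other
row the values on $X$ reveal $s$, and the values on $Y$ lie in $\{0,s\}$.
\end{proof}

\subsection{From Underivable Comparisons to Patterns}

The main step is to find distributions on patterns that satisfy all balanced
INDs at once. We prescribe the probability that a pattern contains $X$ as a
function of the position of $X$ in the derivable order. The balance conditions
then hold automatically. If this function decreases fast enough, M\"obius
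inversion yields nonnegative weights.

In this subsection $X\dom Y$ stands for $\Sigma\vdash X\dom Y$. For
$X\subseteq\Omega_R$ let $\cl(X)=\{a\in\Omega_R: X\dom Xa\}$. By (R1) and
(R3), $\cl$ is extensive and monotone. Adding the attributes of $\cl(X)$ one
at a time, by (R3) and (R2), gives $X\dom\cl(X)$. It follows that $\cl$ is
idempotent. Call $U$ \emph{closed} if $\cl(U)=U$. We have
\begin{equation}\label{eq:strict}
U\text{ closed and }U\subsetneq V\subseteq\Omega_R
\quad\text{imply}\quad V\dom U\text{ and }U\not\dom V,
\end{equation}
since $U\dom V$ would give $U\dom Ua$ for every $a\in V$.

\begin{lem}\label{lem:model}
If $X_0\not\dom Y_0$, then $\Sigma$ has a pattern model $\mu$ with rational
probabilities and $h_\mu(X_0)<h_\mu(Y_0)$, in which the patterns of positive
probability are exactly the closed sets.
\end{lem}
\begin{proof}
For an attribute set $X$, let $f(X)$ be the number of attribute sets $Z$ with
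$X\dom Z$, increased by $M$ if $X\dom Y_0$. If $X\dom Y$, then $f(X)\ge f(Y)$,
and the inequality is strict unless $Y\dom X$. Moreover $f(Y_0)>M\ge f(X_0)$.
Put
\[
g(X)=2^{-n(f(X)-f(\emptyset))}.
\]
This is a single function on the attribute sets of all relations.

Fix $R$. Set $\mu_R(U)=0$ if $U$ is not closed. For closed $U$ define, by
downward induction,
\begin{equation}\label{eq:mobius}
\mu_R(U)=g(U)-\sum_{U\subsetneq V\subseteq\Omega_R}\mu_R(V).
\end{equation}
We claim that $0<\mu_R(U)\le g(U)$. The sum has fewer than $2^n$ terms. By
induction and \eqref{eq:strict}, each of them satisfies
$0\le\mu_R(V)\le g(V)\le2^{-n}g(U)$. The claim follows.

A closed set contains $X$ if and only if it contains $\cl(X)$, and
$g(X)=g(\cl(X))$. So \eqref{eq:mobius} gives
\begin{equation}\label{eq:up}
\mu_R\{U: U\supseteq X\}=g(X)\qquad\text{for all }X\subseteq\Omega_R.
\end{equation}
Taking $X=\emptyset$ shows that $\mu_R$ is a probability distribution. We also
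get $h_\mu=1-g$, and thus $h_\mu(X_0)<h_\mu(Y_0)$. It remains to check the
three kinds of constraints.

\emph{FDs.} If $X\fd Y$ is in $\Sigma$, then $Y\subseteq\cl(X)$ by (R4). Every
closed set that contains $X$ therefore contains $Y$.

\emph{Balanced INDs.} If $\bX\approx\bY$ is in $\Sigma$, then $g(X_I)=g(Y_I)$
for all $I$, by (R5). By \eqref{eq:up}, the two traces contain $I$ with the
same probability, for all $I$. By inclusion--exclusion they have the same
distribution.

\emph{Ordinary INDs.} Let $\bX\subseteq\bY$ be in $\Sigma$, and let $I$ be the
trace of a closed set $U$ on $\bX$. Take $V=\cl(Y_I)$ in the relation of
$\bY$. If $Y_j\in V$, then $Y_I\dom Y_{I\cup\{j\}}$. Rule (R6) gives
$X_j\in\cl(X_I)\subseteq U$, so $j\in I$. Hence $V$ has trace $I$ on $\bY$,
and $V$ has positive probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:sound} shows that (1) implies (2), with the stated factor, and
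(2) clearly implies (3). Lemma~\ref{lem:model} shows that (4) implies (1).

Suppose that (4) fails for $\mu$, and let $c=h_\mu(Y_0)-h_\mu(X_0)>0$. By
Lemma~\ref{lem:real}, the instances $D_{\mu,N}$ have the properties listed in
the theorem, for a fixed $\kappa$. In particular
\[
h_\kappa(\Sigma)\le n|\Sigma|,\qquad h(\Omega)\le r(\log N+n),\qquad
h(\tau)\ge c\log N-n.
\]
Thus (3) fails for any $\varepsilon<c/r$, which completes the equivalence.

For the last assertion, let $\mu^\delta$ draw a pattern from $\mu_R$ with
probability $\delta$, and return $\Omega_R$ otherwise. It is again a pattern
model, and its skews are at most $\kappa$. As $\delta\to0$ the entropy of its
patterns tends to $0$. By Lemma~\ref{lem:real}, so does $h_\kappa(\Sigma)$ in
$D_{\mu^\delta,N}$, uniformly in $N$. Since $h(\tau)\ge\delta c\log N-n$, it
suffices to take $\log N\ge\delta^{-2}$. \qed

\begin{rem}
If $\Sigma$ has no ordinary INDs, relaxation can be refuted by tables without
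duplicates. Take $\mu$ from Lemma~\ref{lem:model}, and write each $\mu_R$ as
the uniform distribution on a sequence $U_1,\dots,U_k$, with the same $k$ for
all $R$. Draw distinct $s_1,\dots,s_k\in[N]$ uniformly, and give the attribute
$a$ the \emph{set} $\{s_j: a\notin U_j\}$ as its value. Any list is then
uniformly distributed over the tuples of subsets of $[N]$ whose Venn diagram
has prescribed cell sizes. These sizes are determined by the distribution of
the trace. So the rows are uniform, the balanced INDs hold, and
$h(X)=k\,h_\mu(X)\log N+O(1)$.
\end{rem}

\subsection{Proofs of the Corollaries}\label{sec:cors}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Sufficiency follows from $I_h(A;B|C)\le\min\{h(A|C),h(B|C)\}$. If neither FD
is derivable, apply Lemma~\ref{lem:model} to $C\not\dom CA$. The pattern
$U=\cl(C)$ has positive probability and contains neither $A$ nor $B$, so
$I_{h_\mu}(A;B|C)>0$. By Lemma~\ref{lem:real}, $I_h(A;B|C)$ is unbounded on
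the instances $D_{\mu,N}$, while $h_\kappa(\Sigma)$ is bounded.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
Armstrong's axioms follow from (R1)--(R3), so (2) implies (1). Trivial FDs
have degree $1$, augmentation and pullback do not increase the degree, and
transitivity at most multiplies two degrees. So (2) implies (3), which implies
(4).

Suppose that (2) fails for $\tau=X\fd Y$. Let $\mu_R$ be uniform on the sets
that are closed under the FDs derivable as in (2). This is a pattern model, by
the argument for ordinary INDs in Lemma~\ref{lem:model}. One of its patterns
contains $X$ but not $Y$. Hence (1) fails, by Theorem~\ref{thm:main}. In
$D_{\mu,N}$ the FDs of $\Sigma$ have degree at most $2$ and $\tau$ has degree
at least $N$, so (4) fails too.
\end{proof}

\section{The Cost of Relaxation}\label{sec:complexity}

\begin{thm}\label{thm:exp}
Deciding whether an implication from FDs and INDs to a comparison or a CI
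relaxes is EXPTIME-complete. Hardness holds for one relation and an FD
consequent that is implied exactly, with all INDs ordinary or with all INDs
balanced.
\end{thm}

\begin{thm}\label{thm:factor}
There are implications from FDs and balanced INDs to an FD, over one relation
with $n$ attributes, that relax but require $\lambda\ge2^{2^{\Omega(n)}}$.
\end{thm}

For one relation and fixed $\kappa$, Theorem~\ref{thm:main} gives the matching
bound $2^{2^{O(n)}}$.

\subsection{Proof of Theorem~\ref{thm:exp}}

There are exponentially many comparisons and rule instances, so all derivable
comparisons can be computed in exponential time.

For hardness, take an alternating Turing machine that uses polynomial space
and halts on all branches. Acceptance by such machines is EXPTIME-hard
\cite{CKS81}. We assume that each non-halting configuration $c$ has two
successors $c^0,c^1$. A \emph{token} is a tape position together with its
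content, which includes the state if the head is there. In that case we call
it a head token. A configuration $c$ is a set $[c]$ of tokens, one for each
position.

The relation has three copies $P,P^0,P^1$ of the list of all tokens, and the
attributes $a,a^0,a^1,b,e$. We regard $[c]$ as a subset of $P$. For
$\beta\in\{0,1\}$, the constraints are as follows.
\begin{itemize}
\item $qx\fd y$, where $q\in P$ is a non-halting head token, $x\in P$ is a
token that can occur with $q$ (possibly $q$ itself), and $y\in P^\beta$ is the
token that replaces $x$ in move $\beta$.
\item $q\fd a$ for accepting head tokens $q\in P$; $qa^\beta\fd a$ for
existential ones; and $qa^0a^1\fd a$ for universal ones.
\item $(P^\beta,a^\beta)\approx(P,a)$.
\item $e\fd a$ and $(e,b)\approx(e,a)$.
\end{itemize}
For the ordinary version, replace $\approx$ by $\subseteq$. Let $\tau$ be
$[c_0]b\fd a$, where $c_0$ is the initial configuration. The last two
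constraints force $a=b$ in every row, so $\tau$ is implied exactly.

Suppose that $c$ is accepted. We derive $[c]\fd a$ by induction on the
computation tree. This is immediate if $c$ is halting. Otherwise $[c]$
determines the copy of $[c^\beta]$ in $P^\beta$. If $c^\beta$ is accepted,
this copy determines $a^\beta$, by induction and (R6), or (R5) and (R2). The
second group of FDs then yields $a$. So $\Sigma\vdash\tau$ if $c_0$ is
accepted.

Suppose that $c_0$ is rejected. We build a pattern model of the balanced
version, which is also a model of the ordinary one. Consider the
configurations reachable from $c_0$, together with one accepting halting
configuration. Let $\hat c$ be $[c]$, with $a$ added if $c$ is accepted. Let
$V_{c,\beta}$ be the copy of $\hat c$ in $(P^\beta,a^\beta)$. Put
$U_c=\hat c\cup V_{c^0,0}\cup V_{c^1,1}$, or $U_c=\hat c$ if $c$ is halting.
All these patterns satisfy the FDs.

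The successor graph on these configurations is acyclic. So we can choose
weights $w_c>0$ such that
\[
w_{d,\beta}=w_d-\sum_{c\,:\,c^\beta=d}w_c\ \ge\ 0
\qquad\text{for all }d,\beta.
\]
Give $U_c$ the weight $w_c$, and $V_{d,\beta}$ the weight $w_{d,\beta}$. On
each of the lists $(P,a)$, $(P^0,a^0)$, $(P^1,a^1)$, the trace corresponding
to $\hat d$ has weight $w_d$, and the remaining weight is on the empty trace.
After normalization, the three traces have the same distribution. Finally, add
$b$ to the pattern independently, with the probability that the pattern
contains $a$, which is positive. Never add $e$. This is a pattern model in
which $U_{c_0}\cup\{b\}$ has positive probability and violates $\tau$. By
Theorem~\ref{thm:main}, the implication does not relax. \qed

\subsection{Proof of Theorem~\ref{thm:factor}}

Use the same construction without $b$ and $e$, for a binary counter on $O(k)$
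cells. Its run $c_0,\dots,c_T$ has length $T\ge2^k$ and ends by accepting.
Declare all non-halting states universal, with $c_t^0=c_t^1=c_{t+1}$. Then
$n=O(k)$, and $\tau=([c_0]\fd a)$ is derivable.

Define a pattern system $\mu$ by drawing $t$ uniformly from
$\{-1,0,\dots,T\}$. The pattern contains $[c_t]$ in $P$ and the copies of
$[c_{t+1}]$ in $P^0$ and $P^1$, where $[c_{-1}]=[c_{T+1}]=\emptyset$. The
remaining attributes are chosen as follows.
\begin{itemize}
\item If $t=-1$, omit $a,a^0,a^1$.
\item If $0\le t<T$, then with probability $2^{-t}$ omit $a$ and exactly one
of $a^0,a^1$, chosen uniformly. Otherwise include all three.
\item If $t=T$, omit $a^0,a^1$, and omit $a$ with probability $2^{-T}$.
\end{itemize}
On each of the three lists, $[c_t]$ occurs with probability $1/(T+2)$ for
$0\le t\le T$, and the last attribute is then missing with conditional
probability $2^{-t}$. Otherwise the trace is empty. So $\mu$ satisfies the
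INDs.

The only FD of $\Sigma$ that $\mu$ violates is $q\fd a$ for the head token of
$c_T$, and it does so with probability $2^{-T}/(T+2)$. It violates $\tau$ with
probability $1/(T+2)$. By \eqref{eq:real}, the ratio $h(\tau)/h(\Sigma)$ in
$D_{\mu,N}$ tends to $2^T$ as $N\to\infty$. \qed

\section{Relaxation for Lossless Joins}\label{sec:join}

In this section there is one relation, over attributes $\Omega$, and $\Sigma$
is a set of FDs. We write $X^+$ for the closure of $X$ under $\Sigma$. A
\emph{decomposition} is a family $\cH=\{B_1,\dots,B_m\}$ of \emph{bags} with
union $\Omega$. A \emph{face} is a subset of a bag. The decomposition is
\emph{lossless} if every table that satisfies $\Sigma$ is the join of its
projections on the bags. The chase decides this in polynomial time
\cite{ABU79}.

We measure the loss on a distribution $p$ by the additional uncertainty that
its projections allow:
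\[
J_\cH(p)=\max\{H(p'): p'\text{ and }p\text{ have the same marginal on each }
B_i\}-H(p).
\]
For two bags this is the conditional mutual information of the corresponding
MVD. For acyclic $\cH$ it is the $J$-measure used in \cite{KMPSS20,KW23}.

Suppose that $\cH$ is lossless and $p$ satisfies $\Sigma$. Then every such
$p'$ is supported on the rows of $p$. Some bag is a superkey \cite{BDB79}, so
$p'=p$ and $J_\cH(p)=0$. We call $\cH$ \emph{robust} for $\Sigma$ if there is
a $\lambda$ with $J_\cH(p)\le\lambda\cdot h(\Sigma)$ for all $p$.

\begin{defi}
Let $\Sigma^\cH$ be the least set of FDs that is closed under Armstrong's
axioms and under the following rule of \emph{reversal}: if $X,Y$ are faces,
$X\fd Y$ is in $\Sigma^\cH$, and $X\subseteq Y^+$, then $Y\fd X$ is in
$\Sigma^\cH$.
\end{defi}

Every member of $\Sigma^\cH$ is implied by $\Sigma$. Reversing trivial FDs
shows that $\Sigma^\cH$ contains the \emph{embedded} FDs, that is, the
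consequences of $\Sigma$ whose attributes lie in one bag.

\begin{thm}\label{thm:join}
A decomposition $\cH$ is robust for a set of FDs $\Sigma$ if and only if
$B_i\fd\Omega$ is in $\Sigma^\cH$ for some $i$. If it is not robust, there are
distributions on $O(N)$ rows with $h(\Sigma)=O(1)$ and
$J_\cH\ge c\log N-O(1)$, for a constant $c>0$.
\end{thm}

\begin{thm}\label{thm:pspace}
Deciding whether a decomposition is robust for a set of FDs is
PSPACE-complete, even for lossless decompositions.
\end{thm}

Suppose that $\cH$ is lossless and every FD of $\Sigma$ lies in a bag. The
closure of a superkey $B_i$ can be computed by using each FD at most once, and
these FDs have the same errors in $p'$ as in $p$. Hence
$H(p')\le h(B_i)+h(\Sigma)$, and $\cH$ is robust with $\lambda=1$. The next
two examples show what can happen when an FD lies in no bag.

\begin{exa}
Let $\Sigma=\{AB\fd C,\ C\fd A\}$ and $\cH=\{AC,BC,ABD\}$. No bag is a
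superkey for the embedded FDs. However, they give $BC\fd AB$, and reversal
gives $AB\fd BC$. So $ABD\fd\Omega$ is in $\Sigma^\cH$, and $\cH$ is robust.
\end{exa}

\begin{exa}\label{ex:bcnf}
Let $\Sigma=\{AB\fd C,\ C\fd A,\ D\fd A\}$. The standard algorithm for
Boyce--Codd normal form may split $ABCD$ into $ABC$ and $ABD$, and then split
these along $C\fd A$ and $D\fd A$. It returns the lossless decomposition
$\cH=\{AC,BC,AD,BD\}$. Let $p$ and $p'$ be uniform on the rows
\[
(x,\,y,\,\{x,y\},\,\{x,y\})\qquad\text{and}\qquad
(x,\,x,\,\{x,y\},\,\{x,w\}),
\]
respectively, where $x,y,w\in[N]$ and $y,w\ne x$. In both, each bag is a
uniformly random two-element set together with one of its elements. For $p$ we
have $h(\Sigma)=2$, while $J_\cH(p)\ge H(p')-H(p)=\log(N-1)$.
\end{exa}

\subsection{Proof of Theorem~\ref{thm:join}}

Add a second relation over a copy $\Omega'$ of $\Omega$, and write $X'$ for
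the copy of $X$. Let $\Sigma'$ consist of $\Sigma$ and the balanced INDs
$B_i\approx B_i'$. An instance that satisfies these INDs is a pair $(p,p')$ as
in the definition of $J_\cH$. The counterexamples of Theorem~\ref{thm:main}
satisfy the INDs exactly. It therefore suffices to show that
$\Sigma'\vdash\Omega\dom\Omega'$ if and only if some $B_i\fd\Omega$ is in
$\Sigma^\cH$.

The primed copy of every FD in $\Sigma^\cH$ is derivable from $\Sigma'$. This
follows by induction, where a reversal is simulated by the chain
$Y'\dom Y\dom X\dom X'\dom X'Y'$. So if $B_i\fd\Omega$ is in $\Sigma^\cH$, we
obtain $\Omega\dom B_i\dom B_i'\dom\Omega'$.

Conversely, let $X^*$ be the closure of $X$ under $\Sigma^\cH$. Consider
chains built from three kinds of steps:
\begin{itemize}
\item from $X$ to $Y$, when $Y\subseteq X^+$;
\item from $X'$ to $Y'$, when $Y\subseteq X^*$;
\item from $F$ to $F'$ or back, when $F$ is a face (possibly empty).
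\end{itemize}
Along a chain, the $\Sigma$-closure of the underlying set never grows. We
claim that every derivable comparison is witnessed by a chain. Only (R3) needs
an argument.

A chain from $X$ to $XY$ gives $Y\subseteq X^+$, so there is a step from $XZ$
to $XYZ$. For a chain from $X'$ to $X'Y'$, it likewise suffices to prove
$Y\subseteq X^*$. This is clear if the chain stays on the primed side.
Otherwise, let it first leave that side at the face $F$, and last return to it
at the face $G$. Then
\[
F\subseteq X^*,\qquad G\subseteq F^+,\qquad XY\subseteq G^*.
\]
Thus $F\subseteq G^*$, and reversal gives $G\subseteq F^*$. Hence
$Y\subseteq G^*\subseteq F^*\subseteq X^*$, which proves the claim.

A chain from $\Omega$ to $\Omega'$ last enters the primed side at a face $G$
with $G^*=\Omega$. Any bag that contains $G$ is as required. \qed

\subsection{Proof of Theorem~\ref{thm:pspace}}

\paragraph{Upper Bound.}
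Call $U\cap B_j\fd U\cap B_i$ a \emph{basic FD at $U$} if
$(U\cap B_i)^+=(U\cap B_j)^+=U$. In any reversal, with $X\subseteq B_i$ and
$Y\subseteq B_j$, the faces $X$ and $Y$ have the same $\Sigma$-closure $U$.
The embedded FDs make $X$ equivalent to $U\cap B_i$, and $Y$ to $U\cap B_j$.
So $\Sigma^\cH$ is generated from the embedded FDs by reversals that produce
basic FDs.

An alternating algorithm verifies that $Z\fd W$ is in $\Sigma^\cH$ as follows.
It guesses at most $n$ embedded or basic FDs that, applied in turn to $Z$,
yield a superset of $W$. It then universally chooses one of the basic FDs used,
and verifies its converse recursively. A basic FD applied in this way is at a
set $U\subseteq Z^+$. Hence the sets $U$ along a branch form a decreasing
chain. There are at most $m^2$ basic FDs at each $U$. By always justifying a
basic FD with ones generated earlier, we avoid repetitions on a branch. So
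depth $(n+1)m^2$ suffices, and the problem is in alternating polynomial time,
which is PSPACE \cite{CKS81}.

\paragraph{The Reduction.}
Let $\Phi=Q_1x_1\cdots Q_kx_k\,\varphi$ be a quantified Boolean formula, where
$\varphi$ is a conjunction of nonempty clauses in which $x_k$ does not occur.
Let $L$ be the set of the $2k$ literals. For $b\in\{0,1\}$, let $L_i^b$ be $L$
without the literal that is false when $x_i=b$. For $K\subseteq L$, let
$\val_{k+1}(K)$ say that $K$ meets every clause, and let
\[
\val_i(K)\iff Q_i\,b\in\{0,1\}:\ \val_{i+1}(K\cap L_i^b).
\]
These predicates are monotone in $K$, and $\Phi$ is true if and only if
$\val_1(L)$ holds.

The attributes are the literals, the clauses, $z$, $g$, $r_1,\dots,r_{k+1}$,
and the \emph{markers} $f_i^b,s_i^b$ of level $i$, for $i\in[k]$ and
$b\in\{0,1\}$. The FDs are:
\begin{enumerate}
\item[(a)] $g\fd f_1^0f_1^1$, and $s_i^b\fd f_{i+1}^0f_{i+1}^1$ for $i<k$;
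\item[(b)] each literal determines the clauses that contain it, and all
clauses together determine $r_{k+1}$;
\item[(c)] $s_i^br_{i+1}\fd f_i^b$;
\item[(d)] $s_i^0s_i^1\fd r_i$ if $Q_i=\forall$, and $s_i^b\fd r_i$ if
$Q_i=\exists$;
\item[(e)] $gr_1\fd\Omega\setminus(L\cup\{z,g\})$;
\item[(f)] $zf_i^b\fd s_i^b$.
\end{enumerate}
The bags are $\Omega\setminus\{z\}$, $Lzg$, and all $L_i^bzf_i^b$ and
$L_i^bzs_i^b$. Thus (a)--(e) are embedded.

\paragraph{The Decomposition Is Lossless.}
Let a table satisfy the FDs, and let $t$ be in the join of its projections.
Call an FD \emph{safe} if every row that agrees with $t$ on its left side
agrees with $t$ on its right side. An FD of $\Sigma$ is safe as soon as one
row agrees with $t$ on both sides. So (a)--(e) are safe.

We show that (f) is safe by downward induction on $i$. Take a row that agrees
with $t$ on $L_i^bzs_i^b$. It agrees with $t$ on $r_{i+1}$. For $i=k$ this
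follows from (b), since $L_k^b$ meets every clause. For $i<k$ it follows from
(a), from (f) at level $i+1$, and from (d). By (c), the row also agrees with
$t$ on $f_i^b$, so $zf_i^b\fd s_i^b$ is safe. Finally $(Lzg)^+=\Omega$, so a
row that agrees with $t$ on the bag $Lzg$ equals $t$.

\paragraph{Computing $\Sigma^\cH$.}
Let $\Gamma$ consist of (a)--(e) and of the FDs
\begin{equation}\label{eq:gamma}
Kzf_i^b\fd s_i^b\qquad\text{for all }K\subseteq L_i^b
\text{ such that }\val_{i+1}(K).
\end{equation}
We claim that $\Sigma^\cH$ is the set of consequences of $\Gamma$. We use two
observations.

(i) The $\Sigma$-closure of $Kz$ contains no marker. The $\Sigma$-closures of
$Kzf_i^b$ and $Kzs_i^b$ contain no marker of level at most $i$, other than
$f_i^b$ and $s_i^b$. Indeed, in the absence of $g$, every FD that produces one
of the excluded markers has another excluded marker on its left side.

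(ii) For $K\subseteq L_i^b$, each of the FDs $Kzf_i^b\fd s_i^b$ and
$Kzs_i^b\fd f_i^b$ follows from $\Gamma$ if and only if $\val_{i+1}(K)$ holds.
To see this, note that no FD produces $z$, $g$ or a literal. Without $g$, an
$s$-marker can be produced only by \eqref{eq:gamma}. This settles the first
FD, by monotonicity. For the second, (i) shows that $f_i^b$ can be produced
only by (c), that is, exactly when $r_{i+1}$ is produced. For $i=k$ this
happens if and only if $\val_{k+1}(K)$, by (b). For $i<k$, (a) supplies both
$f$-markers of level $i+1$. Then $s_{i+1}^{b'}$ is produced if and only if
$\val_{i+2}(K\cap L_{i+1}^{b'})$, and (d) gives the assertion.

In (ii), the derivation of $Kzs_i^b\fd f_i^b$ uses \eqref{eq:gamma} only at
level $i+1$. By downward induction on $i$, each FD \eqref{eq:gamma} is
therefore obtained by reversing $Kzs_i^b\fd Kzf_i^b$, which (f) permits. So
$\Gamma\subseteq\Sigma^\cH$.

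For the other inclusion, we check that the consequences of $\Gamma$ are closed
under reversal. Let $X\ne Y$ be faces such that $\Gamma$ implies $X\fd Y$ and
$X\subseteq Y^+$. Then $X^+=Y^+$, so $X$ and $Y$ contain the same members of
$Lzg$. If they omit $z$, then $Y^+$ is computed by (a)--(e), and $\Gamma$
implies $Y\fd X$. If they contain $z$, they omit $g$, since otherwise both
would lie in $Lzg$ and be equal. Each then consists of a common set $Kz$ and
at most one marker. By (i) they are $Kzf_i^b$ and $Kzs_i^b$ in some order,
with $K\subseteq L_i^b$. By (ii), $\Gamma$ implies $Y\fd X$. This proves the
claim.

\paragraph{Conclusion.}
A superkey must contain $z$ and $g$, so the only candidate bag is $Lzg$. By
(e), its closure under $\Gamma$ is $\Omega$ if and only if it contains $r_1$.
The first derivation of $r_1$ cannot use (e). By (a), \eqref{eq:gamma} and
(d), it exists if and only if $\val_1(L)$ holds. By Theorem~\ref{thm:join},
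the decomposition is robust if and only if $\Phi$ is true. \qed

\section{Discussion and Future Work}

\paragraph{Multivalued Dependencies.}
Our antecedents do not include MVDs. A balanced IND can copy any projection
into a new relation, where an MVD expresses an arbitrary CI on the original
attributes. Adding MVDs to Theorem~\ref{thm:main} would thus bring back the
general CI problem. Robustness of a decomposition under FDs and MVDs is a more
restricted question, and we do not know whether it is decidable.

\paragraph{Exact Keys and Fixed Skew.}
Decidability relies on every FD being approximate. If all constraints may be
declared exact, the classical problem returns. It would be useful to know
which FDs can be kept exact. Likewise, Definition~\ref{def:relax} quantifies
over all skews, and we have not characterized the implications that relax for
one given $\kappa>1$.

\paragraph{The Best Factor.}
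Pattern models decide whether a finite factor exists. We do not claim that
pattern systems determine its least value. Finding classes of schemas with a
polynomial factor, and computing the best factor for them, remain open.

\end{document}
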